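# Polynomial space as polynomial analog time for a SAT solver run on re-encoded formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, the analog SAT solver of Ercsey-Ravasz and Toroczkai [1] solves hard random formulae in polynomial continuous time while spending exponential energy. Here we determine how far this exchange of energy for time can be taken. We give a polynomial-time re-encoding of 3-SAT that preserves solution clusters, after which the unmodified equations solve *every* satisfiable instance in polynomial continuous time. This holds for unit initial weights and all but an exponentially small fraction of initial spins. The new formulae contain repeated clauses and clauses of different lengths, bounded by a large absolute constant. The same construction evaluates quantified Boolean formulae. It follows that the problems decided by the solver in polynomial continuous time, with polynomial-time encodings and robustly against exponentially small noise, are exactly those in PSPACE. On some of our formulae, any polygonal approximation of the trajectory needs $\exp(N^{\Omega(1)})$ steps.

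---

An analog machine may be able to pay for a hard computation with energy instead of time. Ercsey-Ravasz and Toroczkai [1] proposed such a machine for Boolean satisfiability. A formula with $N$ variables and $M$ clauses is represented by spins $\boldsymbol s\in\mathcal H_N=[-1,1]^N$ and weights $a_m>0$. Put $c_{mi}=1,-1$ or $0$ according as variable $i$ is direct, negated or absent in clause $m$. For a clause of $k_m$ literals let $K_m=2^{-k_m}\prod_i(1-c_{mi}s_i)$, the normalization used for mixed clause lengths in [2]. With the energy $V=\sum_m a_mK_m^2$, the solver is

$$\dot s_i=-\partial V/\partial s_i, \tag{1}$$

$$\dot a_m=a_mK_m,\qquad a_m(0)=1. \tag{2}$$

On hard random instances, the simulations in [1] gave solution times growing roughly as $N^{1.7}$, along with exponentially large energies and exponentially many integration steps. This trade-off has motivated circuit designs [3] and extensions to MaxSAT [4]. To our knowledge, however, no polynomial time bound has been proved for (1–2) on an NP-hard family. Pershin and Nguyen [5] have also observed trajectories that converge to the centre of the cube on satisfiable XORSAT formulae.

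More is known when one may design the vector field. Polynomial trajectory length then corresponds to polynomial digital time [6], and several kinds of differential equations capture polynomial space, PSPACE [7–10]. In that setting time is easily compressed, by multiplying the field by an exponentially growing variable. In (1–2) only the formula can be chosen. A weight grows only while its clause is violated, and this growth acts to remove the violation.

Here we show that the choice of formula is enough. The input to our construction is a formula $F$ on variables $y_1,\dots,y_n$, with at most three literals per clause, and closed quantified Boolean formulae $\Psi_1,\dots,\Psi_n$. In polynomial time we produce a formula $F^*$ with $N$ variables and $M$ clauses. Its clauses may repeat, and each has at most $k$ literals, where $k$ is an absolute constant.

A *trajectory with noise $\epsilon$* is an absolutely continuous path in $\mathcal H_N$ that obeys (2) exactly and obeys (1) up to an error of at most $\epsilon$ in each coordinate. The Supplementary Information proves four properties.

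**(i) Solutions are preserved.** The solutions of $F^*$ arise from those of $F$ by setting a fixed set of new variables to TRUE and the other new variables arbitrarily. The solution clusters of $F$ and $F^*$ therefore correspond one to one.

**(ii) The solver finishes in polynomial time.** Suppose that the vector $y^*$ of truth values of $\Psi_1,\dots,\Psi_n$ satisfies $F$. Then the following holds from the centre of $\mathcal H_N$, and from all initial spins outside a set of relative volume at most $e^{-N/16}$. For every $t\ge N$, the spins of $y_1,\dots,y_n$ are within $1/2$ of their values in $y^*$, and each vertex nearest to $\boldsymbol s(t)$ solves $F^*$. The trajectory converges to the attractor of the corresponding cluster. All of this remains true with noise $2^{-M}$ acting up to time $N$.

Each bit of the lexicographically first solution of $F$ is expressed by a quantified formula of polynomial size. Thus (ii) solves every satisfiable 3-SAT instance, and the encoder needs no knowledge of a solution.

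We say that the solver *decides* a language if a polynomial-time map sends each word to a formula and two unary integers $T,p$ with the following property. Every trajectory from the centre with noise $2^{-p}$ has $s_1(T)\ge1/2$ if the word is in the language, and $s_1(T)\le-1/2$ otherwise.

**(iii) The exact limit is PSPACE.** The languages decided by the solver are precisely those in PSPACE. If clause lengths are bounded and $V$ stays polynomially bounded along the noise-free trajectory, the language is in P.

**(iv) The number of integration steps is unavoidable.** There is a family of formulae covered by (ii) for which every piecewise linear path that stays within $1/2$ of $\boldsymbol s(t)$, in each coordinate and for all $t\le N$, has $\exp(\Omega(N^{1/12}))$ pieces.

The main ingredient is a formula that we call a *fuse*. It is a chain of implications $g_1\to g_2\to\cdots$, whose head $g_1$ is forced to be TRUE by clauses with slowly growing weights. If the chain starts FALSE, it acts as a compound lever: each implication holds back a much heavier one. A front of growing weights moves down the chain at constant speed. When it reaches the free end, the chain collapses to TRUE. A fuse therefore sustains exponential growth for a prescribed time and then satisfies itself. It has an empty pure-literal core, so exponential energy alone does not indicate a hard formula.

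We use fuses to hold a Boolean circuit at the centre of the cube while its weights grow, and then to release it. One variable now makes a single slow sweep. Each successive stage of the circuit sweeps twice as often as the preceding one, so all assignments are examined in bounded analog time. Further fuses switch the circuit off and leave the answer in place.

Geometrically decreasing gate weights and stages that double the number of flips are familiar from local search [11,12]. Layered evaluation of quantified formulae by a differential equation appears in [8], and the upper bounds in (iii) are standard arguments [6,7]. The new step is to make (2) generate the required weights and timing from unit weights and random spins.

The polynomials and the constant $k$ are far too large for practical use. Our results neither prove nor disprove the scaling measured in [1] on random formulae without re-encoding. We also leave open whether $F^*$ can be taken to be a 3-SAT formula.

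### Methods

We choose three large integer constants $\beta$, $r$, $d$, in this order, each sufficiently large in terms of the earlier ones. Put

$$B=\ln\beta,\qquad \mu=2^{-r},\qquad \lambda=\mu(1-\mu),\qquad \gamma=\frac{\mu}{1-\mu},\qquad k=r+d+5,$$

$$\Delta=\lambda^{-1}\ln(1/\gamma),\qquad t_j=(j-1)\Delta\ \ (j\ge1),\qquad U=\mu^{-d},\qquad W=50BU.$$

We identify a variable $x$ with its value $(1+s)/2\in[0,1]$. We write $\bar x=1-x$ and $\operatorname{logit}x=\ln(x/\bar x)$.

**The circuit.** It consists of *cells*. The clauses of a cell all have the same length $k_0\le3$.

- The *clock* has output $z$. It contains $(z)$ once and $(\neg z)$ a total of $\beta^8$ times.
- An *amplifier* with offset $c\in\{0,\pm1,\pm7\}$, input $x$ and output $x'$ contains $\beta^{14}$ copies of $(\neg x\vee x')$ and $\beta^{14+2c}$ copies of $(x\vee\neg x')$. The default offset is $0$.
- A *gate* has two distinct inputs and four clauses. Each clause says that one row of the truth table implies the corresponding output. A *fold* is an XOR gate whose two rows with output TRUE are repeated $\beta^8$ times.
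- A *latch* has inputs $e,u$ and outputs $x,x'$. Its six clauses express $\neg e\to(x\leftrightarrow x')$, $\ e\to(x\leftrightarrow u)$ and $e\to(x'\leftrightarrow u)$.

There is one clock. For each $\Psi_i$, written as $Q_1b_1\cdots Q_qb_q\,\psi(b_1,\dots,b_q)$ with $q\ge1$, we add the following cells.

Set $x_0=z$. For $0\le j\le q$, an amplifier on $x_j$ gives $b_j$. For $j<q$, a fold on $x_j,b_j$ followed by an amplifier gives $x_{j+1}$. Gates compute $u_{q+1}=\psi(b_1,\dots,b_q)$.

For $1\le j\le q$, amplifiers with offsets $\pm1,\pm7$ and two gates compute signals $e_j^\pm$ for the conditions $B<\pm\operatorname{logit}x_j<7B$. Two latches have inputs $e_j^\pm,u_{j+1}$. A gate combines their outputs into $u_j$, by OR if $Q_j=\exists$ and by AND if $Q_j=\forall$. Finally, a chain of $n+k$ amplifiers leads from $u_1$ to $y_i$. Its last member is an *output cell*.

Let $\nu$ be the maximum of the number of circuit variables, the number of clauses of $F$, and a sufficiently large constant. Give the cells distinct ranks $\alpha\in\{1,\dots,\nu\}$ so that each reads only from cells of higher rank. Put $L=10\nu^4$ and $D=\lceil20BU/\Delta\rceil$.

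**The fuses.** A fuse of length $\ell$ has *chain variables* $g_1,\dots,g_{\ell+1}$ and *driver variables* $p_1,\dots,p_r$. Its clauses are the *links* $(\neg g_j\vee g_{j+1})$ for $j\le\ell$, and the $2^r$ *driver clauses* $(g_1\vee\pm p_1\vee\dots\vee\pm p_r)$ with all sign patterns.

The formula $F^*$ contains one long fuse of length $3L$, with chain variables $h_j$. It also contains three short fuses of lengths $L$, $L+D$ and $L+2D$, with heads $\phi_1,\phi_2,\phi_3$. We put

$$T_1=t_L,\qquad T_2=t_{L+D},\qquad T_3=t_{L+2D},\qquad T_4=T_3+U\le T_1+W.$$

**Attached clauses.** Each of the following clauses of $F^*$ contains $\neg h_1$ and ends with a literal $\neg h_i$. We call $i$ its *index*.

- *Pushes:* $(g_j\vee\neg h_1\vee\neg h_{j+1})$, for every chain variable $g_j$ of a short fuse.
- *Pins:* the two clauses $(\pm x\vee\phi_1\vee\neg h_1\vee\neg h_i)$, for every circuit variable $x$. Different variables receive different indices in $[2,\nu+1]$.
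- *Circuit clauses:* $(C\vee\phi_3\vee\neg h_1\vee\dots\vee\neg h_d\vee\neg h_i)$, for each clause $C$ of a cell of rank $\alpha$, with $i=L-2^{k_0}\alpha\nu^3$. Output cells use $\phi_2$ in place of $\phi_3$. The clock omits $\neg h_d$.
- *Target clauses:* $(C\vee\neg h_1\vee\neg h_i)$, for the clauses $C$ of $F$, with distinct indices in $(2L,3L]$.

The number of attached clauses with a given index is bounded in terms of $\beta$ alone. Every chain variable in such a clause has position at most the index.

**Start-up clauses.** We add $L^3$ variables $w_l$. For each one we add $(w_l)$, the clauses $(w_l\vee\neg g)$ for all chain variables of all four fuses, and the clauses $(w_l\vee\pm p)$ for all driver variables. Each start-up clause is repeated $R=L^8$ times.

This completes $F^*$. We have $L^3\le N\le2L^3$ and $L^{11}\le M=O(L^{12})$.

## Supplementary Information

Throughout, $o(1)$ refers to $\nu\to\infty$. Constants may depend on $\beta,r,d$ unless stated otherwise. A quantity is *negligible* if it is at most $e^{-c\nu^2}$ for a constant $c>0$. Noise $2^{-M}$ is allowed up to time $N$.

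### A. Three elementary estimates

In the coordinates $x$, the function $K_m$ is the product of $\bar x$ over the direct literals and of $x$ over the negated ones. Apart from noise, (1) reads

$$2\dot x=P\bar x-Qx,\qquad P=\sum_{m\ni x}a_m(K_m/\bar x)^2,\qquad Q=\sum_{m\ni\neg x}a_m(K_m/x)^2. \tag{3}$$

A clause contributes at most $a_mK_m$ to $|\dot x|$. We call this contribution its *force*. Also, $1\le a_m\le e^t$.

*Relaxation.* Suppose $\dot x=\rho(v-x)+f$, where $\rho\ge0$ and $v$ stays in an interval $I$ during $[t',t]$. Scalar comparison gives

$$\operatorname{dist}(x(t),I)\le e^{-\int\rho}\operatorname{dist}(x(t'),I)+\textstyle\int|f|. \tag{4}$$

If instead $f=0$, $\rho\ge\rho_0$, and $v$ is within $\epsilon$ of a $\Lambda$-Lipschitz function $v_0$ with values in $[0,1]$, then

$$|x(t)-v_0(t)|\le e^{-\rho_0(t-t')}+\epsilon+\Lambda/\rho_0. \tag{5}$$

*Growth of weights.* We have $\frac d{dt}\sqrt{a_m}=\frac12\sqrt{a_m}K_m$. Apart from noise, (3) also gives

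$$\frac d{dt}\bar x^2\le-\sum_{m\ni x}a_mK_m^2+\sum_{m\ni\neg x}\dot a_m.$$

Integrate these relations over $[t',t]$, using Cauchy–Schwarz for the first. We obtain

$$a_m(t)\le2a_m(t')+\frac{t-t'}2\int a_mK_m^2,\qquad \sum_{m\ni x}\int a_mK_m^2\le2+\sum_{m\ni\neg x}\big(a_m(t)-a_m(t')\big). \tag{6}$$

*Capture.* This adapts the stability statement of [1, Supplementary sect. C] to partial assignments. Suppose that an assignment to a set $S$ of variables satisfies every clause meeting $S$. Let $d_x$ be the distance of $x\in S$ from its assigned value, and put $Z=\sum_{x\in S}d_x^2$.

In clause $m$, a literal made true by the assignment contributes $-a_mK_m^2$ to $\dot Z$. A literal made false contributes $a_mK_m^2d_x/(1-d_x)$. While $Z\le1/(4k^2)$, it follows that

$$\dot Z\le-\tfrac12\sum_{m\text{ meets }S}a_mK_m^2,$$

apart from noise with total integral $o(1)$. Hence, once $Z\le1/(8k^2)$, it never rises by more than $o(1)$. From that time on, the integral of $\sum_{m\text{ meets }S}a_mK_m^2$ is at most $1$.

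### B. Solutions and start-up

The driver clauses and links force every chain variable to be TRUE, and the unit clauses force every $w_l$. These values satisfy all clauses except the target clauses, which reduce to $F$. This proves (i).

From now on we assume that at least a quarter of the $w_l$ start at or below $1/2$. The centre has this property. By Hoeffding's inequality, the excluded fraction of the cube is at most $e^{-L^3/8}\le e^{-N/16}$.

Let $t_0=L^{-4}$. The unit clauses give $\bar w_l(t)\le e^{-Rt/2}+2^{-M}$. On $[t_0,N]$, the sum of $a_mK_m$ over the start-up clauses, together with the noise, is therefore at most $e^{-2N}$. We call these forces *stray*.

On $[0,t_0]$ we also have $\bar w_l(t)\ge\bar w_l(0)e^{-8RLt}-2^{-M}$. A quarter of the $\bar w_l$ thus exceed $1/4$ until time $1/(16RL)$. With $Q_0=R\sum_l\bar w_l^2$, this gives $\int_0^{t_0}Q_0\ge L^2/1024$.

Let $G$ be the maximum of $\gamma^{-j}g_j$ over all four fuses. A clause containing the direct literal $g_j$ is a driver clause (so $j=1$), or it contains $\neg g_{j-1}$, or it contains some $\neg h_i$ with $i\ge j$. So on $[0,t_0]$ the upper derivative of $G$ is at most $O(L)(1+G)-Q_0G/2$. Since $G(0)\le\gamma^{-3L-1}$, we get $G(t_0)=o(1)$.

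For a driver variable, (4) applies on $[0,t_0]$ with $\rho\ge Q_0$, $v=1/2+O(t_0)$ and $f=O(1)$. At time $t_0$ we therefore have, uniformly,

$$g_j=o(1)\gamma^j,\qquad p_i=\tfrac12+o(1),\qquad a_m=1+o(1). \tag{7}$$

### C. The driver stays balanced

Fix a fuse and an interval $[t_0,t']\subset[t_0,N]$ on which $g_1\le1/100$. Here $s_i$ denotes the spin of $p_i$, and $|s|=\max_{i\le r}|s_i|$.

Label the driver clauses by $\sigma\in\{\pm1\}^r$, so that $K_\sigma=\mu\bar g_1\prod_i(1-\sigma_is_i)$. Let $A$ be their mean weight, and put

$$\pi_\sigma=\mu a_\sigma/A,\qquad v_i=\sum_\sigma\pi_\sigma\sigma_i,\qquad \delta=|s|+\max_\sigma|\pi_\sigma-\mu|.$$

Expanding the products gives $\dot\pi_\sigma=O(|s|)$ and $\dot A=\mu\bar g_1A(1+O(|s|))$. Apart from stray forces, it also gives

$$\dot v_i=-\mu\bar g_1\big(s_i+O(\delta|s|)\big),\qquad \dot s_i=2\mu A\bar g_1^2\big(v_i-s_i+O(\delta|s|)\big).$$

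By (7) and Gronwall's inequality, $\delta=o(1)$ until time $6/\mu$, at which point $A\ge100$.

After that time, consider the region $|v_i|\le\omega$, $|s_i-v_i|\le\omega/10$ for all $i$, where $\omega=\omega_0e^{-2\mu t/3}$. Choose $\omega_0=o(1)$, at least $1/\nu$, so that the state starts inside. Within the region $\int|s|=o(1)$, so $\delta$ remains $o(1)$.

On a face $|v_i|=\omega$, the quantity $|v_i|$ decreases at rate at least $0.8\mu\omega$. On a face $|s_i-v_i|=\omega/10$, the quantity $|s_i-v_i|$ decreases at rate at least $16\mu\omega$. Both rates exceed those at which the faces contract, so the region is invariant. Thus $|s|=o(1)e^{-2\mu t/3}$ throughout $[t_0,t']$.

### D. A fuse holds until the front reaches its end

In this section, constants in $O(\cdot)$ depend only on $\beta$. Let $a_j$ be the weight of link $j$, and define

$$E_j=\gamma^jA/\mu,\qquad \eta_j=\sqrt{E_j},\qquad \delta_j=a_jg_j-\mu E_j.$$

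We prove that a fuse of length $\ell$ satisfies, on $[t_0,t_\ell]$,

$$|\delta_j|\le2\mu\eta_j\quad(j\le\ell),\qquad |g_j-\mu|\le\frac{10^4\mu}{1+\eta_j}\quad(j\le\ell+1). \tag{8}$$

We treat the long fuse first and then the short ones. The inequalities are strict at $t_0$, by (7). We assume them up to some time and show that none can fail there.

*The driver.* Section C applies. It gives $\dot\eta_j\ge\mu\eta_j/3$ and $|s|=o(1)/\eta_1$. With (8) for $g_1$, we obtain

$$\dot E_j=\lambda E_j+O(\mu^2\eta_j),\qquad \eta_j=e^{\lambda(t-t_j)/2}(1+O(\mu)). \tag{9}$$

In particular, the $\eta_j$ of different fuses agree up to a factor $1+O(\mu)$. The driver contributes $\lambda E_1+O(\mu^2\eta_1)$ to the coefficient $P$ of $g_1$.

*The weights.* Since $\eta_{j+1}=\sqrt\gamma\,\eta_j$,

$$\dot a_j-\lambda E_j=\delta_j\bar g_{j+1}+\mu E_j(\mu-g_{j+1})=\delta_j\bar g_{j+1}+O(\mu^{3/2}\eta_j).$$

For small $\mu$ this gives $|\dot a_j-\dot E_j|\le3\mu\eta_j$, and hence $|a_j-E_j|\le2+9\eta_j$. Using also $a_j\ge1$, we find for $j\le\ell$ that

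$$a_j\ge\frac{(1+\eta_j)^2}{441},\qquad |g_j-\mu|\le\frac{11\mu(1+\eta_j)}{a_j}\le\frac{5000\mu}{1+\eta_j},\qquad g_j=O(\mu\eta_j). \tag{10}$$

The second inequality of (8) therefore stays strict for $j\le\ell$.

*The attached clauses.* In this paragraph $a_i$ is the weight of link $i$ of the long fuse. An attached clause of index $i$ has

$$K\le h_1h_i=O(\mu)h_i\le\tfrac12h_i\bar h_{i+1}.$$

Its weight is thus at most $2\sqrt{a_i}$. Its force is at most

$$O(\mu)\,\frac{a_ih_i}{\sqrt{a_i}}=O(\mu^2)\,\frac{\eta_i(\eta_i+2)}{\sqrt{a_i}}=O(\mu^2\eta_i).$$

Summing over $i\ge j$, the attached and stray forces on a chain variable in position $j$ total $O(\mu^2\eta_j)$. This holds whatever the circuit does.

*The free end.* We have $\eta_\ell\le1.1$, so

$$\dot g_{\ell+1}\le\tfrac12(a_\ell g_\ell)^2+O(\mu^2\eta_{\ell+1})\le6\mu^2\eta_\ell.$$

Hence $g_{\ell+1}\le20\mu$, and (8) is strict there too.

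*The balance of forces.* For $j\ge2$, (8) gives

$$a_{j-1}g_{j-1}^2=\mu^2E_{j-1}+O(\mu^2\eta_{j-1})=\lambda E_j+O(\mu^{3/2}\eta_j).$$

The driver supplies the same term for $j=1$. After multiplication by $\bar g_j$, this term is $\mu(1-\mu)^2E_j+O(\mu^{3/2}\eta_j)$. The opposing term in (3) is

$$a_jg_j\bar g_{j+1}^2=\mu(1-\mu)^2E_j+\delta_j+O(\mu^{3/2}\eta_j).$$

Thus $2\dot g_j=-\delta_j+O(\mu^{3/2}\eta_j)$. Moreover,

$$\dot\delta_j=a_j\dot g_j+(\dot a_j-\dot E_j)g_j+\dot E_j(g_j-\mu)=a_j\dot g_j+O(\mu^2\eta_j).$$

Since $a_j\ge1$ and $\mu$ is small, $|\delta_j|$ decreases whenever it equals $2\mu\eta_j$. That bound is increasing, so it cannot be crossed. This proves (8), and with it (9) and (10).

### E. A short fuse collapses quickly

Here the constants $c,C>0$ do not depend on $d$. Number the chain variables of a short fuse from its free end, $\hat g_i=g_{\ell+1-i}$ for $0\le i\le\ell$. We claim that

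$$1-\hat g_i\le\epsilon_i:=W^{-(i+4)^2}\qquad\text{on }[t_\ell+U,\ t_\ell+W]. \tag{11}$$

Let $\hat a_i$ be the weight of the link containing $\neg\hat g_i$, and put $\hat a_0=0$. The only other clauses containing $\neg\hat g_i$ are start-up clauses. By (6) and section D,

$$\hat a_{i+1}(t_\ell+W)\le C\gamma^{-i}+\tfrac W2\big(3+\hat a_i(t_\ell+W)\big).$$

For large $W$, induction gives $\hat a_i\le W^{2i}$ up to time $t_\ell+W$.

The push on $g_j$ has $K\ge\mu^2/8$ during $[t_{j+1}+C,t_\ell]$. On $[t_\ell+C,t_\ell+W]$, both $h_1$ and $h_{j+1}$ exceed $\mu/2$. On the latter interval, the coefficient $P$ of $\hat g_i$ is therefore at least $P_i=ce^{ci}$.

Suppose that $1-\hat g_{i-1}\le\epsilon_{i-1}$ from some time in this interval onwards. For $i=0$ no assumption is needed. After a further time $\tau$, (3) gives

$$1-\hat g_i\le e^{-P_i\tau/2}+\big(W^{2i}\epsilon_{i-1}^2+2e^{-2N}\big)/P_i.$$

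We have $W^{2i}\epsilon_{i-1}^2\le\epsilon_i/W^2$ and $N\ge L^3$, so the second term is at most $\epsilon_i/2$. A delay $\tau_i=2P_i^{-1}\ln(2/\epsilon_i)$ thus suffices.

The total delay is $C+\sum_i\tau_i\le C'\ln W$, independently of $\ell$. Since $\ln W$ is linear in $d$ and $U=\mu^{-d}$, this is less than $U$ for large $d$. This proves (11).

### F. Charging the circuit

Up to time $T_4$, the target clauses have weight at most $2$ and negligible force after $t_0$, by (9) and (10). On $[t_0,T_4]$ a circuit clause has $K\le(10^5\mu)^3\le\mu^2/10$, so its weight is at most $2e^{\mu^2t/10}$.

Let $a_\pm$ be the weights of the pins of $x$, and let $\kappa=\bar\phi_1h_1h_i$ be their common factor. On $[t_{2\nu},T_1]$ we have $\kappa\ge\mu^2/2$. Since $\frac d{dt}\ln(a_+a_-)=\kappa$, it follows that $a_++a_-\ge e^{\mu^2t/5}$ on $[t_{\nu^2},T_1]$. The other forces on $x$ are negligible relative to the relaxation rate that the pins provide.

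By (5), from time $t_{\nu^2}+1$ until $T_1$, the variable $x$ equals $a_+/(a_++a_-)$ up to a negligible error. The quantity $\xi=\ln(a_+/a_-)$ starts this period at size $O(\nu^2)$ and obeys

$$\dot\xi=\kappa(1-2x)=-\kappa\big(\tanh(\xi/2)+\text{negligible}\big).$$

Consequently every circuit variable is negligibly close to $1/2$ on $[t_{\nu^3},T_1]$.

Circuit clauses have indices at least $2\nu^4$, so their weights are still $1+o(1)$ at time $t_{\nu^3}$. At time $T_1$, the weights within each cell therefore agree up to a factor $1+o(1)$. Integrating (2) with the help of (9) and (10) gives, for a cell of rank $\alpha$,

$$\ln a_m(T_1)=2^{-k_0}(1-\mu)\mu^{d+1}(T_1-t_i)+O(1)=\theta\alpha\nu^3+O(1),$$

where $\theta=(1-\mu)\mu^{d+1}\Delta$. For the clock, $\theta$ is replaced by $\theta/\mu$.

During $[T_1,T_4]$, a circuit weight outside the clock has logarithmic derivative at most $2\mu^{d+1}$. It changes by a factor of at most $e^{100B\mu}\le1.01$. The weights within such a cell thus stay within a factor $1.02$ of one another.

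On $[T_1+U,T_4]$ the pins exert negligible force, because their weights are $e^{O(L)}$ and $\bar\phi_1\le W^{-L^2}$.

For an output $x$ of a cell, define its *target* $v=P/(P+Q)$ using only the clauses of that cell. The factor contributed by the fuse literals cancels in $v$. This factor is bounded below until $T_3$, or until $T_2$ for output cells. Since $x^2+\bar x^2\ge1/2$ for every variable, $P+Q$ is then at least a constant times the cell's weight. Cells that read $x$ have lower rank. Hence

$$\dot x=\rho\,\big(v-x+O(e^{-c\nu^3})\big),\qquad \rho\ge e^{c\nu^3}. \tag{12}$$

This holds on $[T_1+U,T_3]$, or on $[T_1+U,T_2]$ for output cells. We assume nothing about the circuit variables at time $T_1+U$.

### G. The circuit evaluates the quantified formulae

*Doubling the sweep.* Let $X_0(t)$ be the logit of the clock's target. Define $X_{j+1}$ from $X_j$ by composing the target maps of the three cells between $x_j$ and $x_{j+1}$, with their current weights. From (3),

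$$X_{j+1}=16B+2\ln\frac{c_1e^{2X_j}+c_2e^{4X_j}}{c_3+c_4e^{6X_j}}=16B-4|X_j|+O(1). \tag{13}$$

The coefficients $c_i(t)$ lie in $[1/2,2]$ and have logarithmic derivatives $O(\mu^{d+1})$. Both of these implied constants are absolute. The slope of (13) in $X_j$ has modulus at most $8$. For $|X_j|\ge B/4$ it has modulus at least $3$ and sign opposite to $X_j$.

It follows that $|\dot X_j|\le9^j$. The target maps have bounded Lipschitz constants as functions of their inputs in $[0,1]$. Apply (5) and (12) cell by cell. After a negligible delay, $x_j$ is within $C^\nu e^{-c\nu^3}$ of the number with logit $X_j$. In any negligible time, each $X_j$ moves by a negligible amount.

For the clock, $X_0(T_1)=-8B+o(1)$ and

$$\dot X_0=(1-\mu+o(1))\,\mu^d\,(1-2z).$$

Thus $X_0$ is within $3$ of $-8B$ at time $T_1+2U$. It then rises with speed at least $\mu^d/2$ and reaches $-B/4$ before time $T_1+17BU$. It stays in $[-B/4,1]$ from then until $T_3$.

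Call a time interval a *pass of level $j$* if $X_j$ runs from $-8B$ to $8B$, or in reverse, with speed at least $\mu^d/2$ throughout. By (13), level $1$ makes a pass before time $T_1+17BU$, and afterwards $X_1\ge8B$ until $T_3$.

Within a pass of level $j$, let $I_\pm$ be the interval on which $\pm X_j\in[B/4,31B/4]$. If $j<q$, then on $I_\pm$ the function $X_{j+1}$ is monotone, with speed at least $3\mu^d/2-O(\mu^{d+1})\ge\mu^d/2$. Its end values are $\pm15B+O(1)$. So each of $I_+$ and $I_-$ contains exactly one pass of level $j+1$. During that pass $|X_j|\in[2B-O(1),6B+O(1)]$, and on the rest of the interval $|X_{j+1}|\ge8B$.

*Logic.* Call a value *clean* if it is within $\chi=1/100$ of $0$ or $1$. By (12), if a target stays within $\chi/2$ of a Boolean value, the output is clean with that value after a negligible delay.

For large $\beta$, an amplifier with offset $c$ on $x_j$ is consequently clean and correct whenever $|X_j-cB|\ge B/8$. An ordinary gate with clean inputs has a target within $3\chi^2$ of the correct value. It follows that $b_j$ is clean on $I_\pm$. Also, $e_j^\pm$ is a clean $1$ when $\pm X_j\in[1.5B,6.5B]$, and a clean $0$ when $\pm X_j\notin(0.5B,7.5B)$.

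For a latch output $x$, the coefficients in (3) are

$$P=\bar e^2x'^2+e^2u^2,\qquad Q=\bar e^2\bar x'^2+e^2\bar u^2,$$

up to a common factor and individual factors in $[1,1.02]$. The formulae for $x'$ are symmetric, and $P+Q\ge1/4$. In each of the following two situations, both targets are within $9\chi^2$ of the Boolean value $b$.

- *Loading.* If $e$ is a clean $1$ and $u$ is a clean $b$, both outputs become a clean $b$ after a negligible delay.
- *Holding.* If both outputs are a clean $b$, they remain so as long as, at each moment, either $e$ is a clean $0$ or $u$ is a clean $b$.

*Evaluation.* We prove the following claim by downward induction on $j$.

> Suppose that $b_1,\dots,b_{j-1}$ are clean, with fixed Boolean values, during a pass of level $j$. From the end of the pass, and while $|X_j|\ge8B$ and $t\le T_3$, the signal $u_j$ is clean and equals $Q_jb_j\cdots Q_qb_q\,\psi$ at those values.

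Consider $I_\pm$, on which $b_j$ is also clean and fixed. If $j=q$, then $u_{q+1}$ is correct throughout $I_\pm$. If $j<q$, the induction hypothesis makes $u_{j+1}$ correct from the end of the enclosed pass until the end of $I_\pm$.

In both cases, $u_{j+1}$ is correct and $e_j^\pm$ is a clean $1$ while $X_j$ travels a distance of at least $B/3$. This takes longer than any negligible delay, so the latch loads the correct value. It holds that value until the end of $I_\pm$, because $u_{j+1}$ stays correct. By then $e_j^\pm$ is a clean $0$. It remains so for the rest of the pass, and afterwards while $|X_j|\ge8B$.

The two latches therefore retain the values for $b_j=1$ and $b_j=0$. The gate $u_j$ combines them before the pass ends, which proves the claim. For $j=1$, it shows that $u_1$ is clean and equals the truth value of $\Psi_i$ on $[T_1+17BU,T_3]$.

### H. Convergence to a solution

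An amplifier with offset $0$ at least halves the error of a clean input, up to a negligible term. At time $T_2$ we therefore have

$$|y_i-y_i^*|\le2^{-n-k}\chi+\text{negligible}.$$

The target of $y_i$ satisfies the same bound until $T_3$. No cell reads $y_i$, so all forces on it from outside its own cell are negligible. By (4), the bound persists until $T_3$, however $\phi_2$ collapses. On $[T_3,T_4]$, (11) makes the force of the output cell negligible as well. The bound thus holds at $T_4$.

Let $S$ consist of the $y_i$, the $w_l$ and the chain variables of the short fuses. Assign $y^*$ to the $y_i$ and TRUE to the others. Since $y^*$ satisfies $F$, this assignment satisfies every clause meeting $S$. By the preceding bound, section B and (11), we have $Z(T_4)\le1/(16k^2)$. The capture estimate applies.

It remains to collapse the long fuse, whose links and driver clauses are the only clauses that do not meet $S$. At time $T_4=O(L)$ every weight is $e^{O(L)}$. By capture and (6), the clauses meeting $S$ still have total weight $e^{O(L)}$ at time $N$.

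Now apply (6) on $[T_4,N]$ to $h_{3L+1},h_{3L},\dots,h_1$ in turn. Each step multiplies the weight bound by at most $N$ and adds $e^{O(L)}$. So every link and driver clause of the long fuse has weight $e^{O(L\ln L)}$ at time $N$. Summing over these clauses,

$$\int_0^N\sum_mK_m\,dt=\sum_m\ln a_m(N)=O(L^2\ln L)=o(N).$$

At some time in $[T_4,N]$, their sum $\sum_mK_m$ is therefore $o(1)$. The driver clauses contribute exactly $\bar h_1$ to this sum, and link $j$ contributes $h_j\bar h_{j+1}$. Induction gives $h_j\ge1/2$ for all $j$, and then $\sum_j\bar h_j=o(1)$.

At that time we add the $h_j$ to $S$, assigned TRUE, and apply capture again. Every clause now meets $S$, and every variable of $S$ stays within $1/(2k)$ of its assigned value forever. This gives the statements of (ii) for $t\ge N$.

Capture also gives $\int^\infty V\,dt<\infty$. After time $N$, (3) implies $|\frac d{dt}(x^2/2-x^3/3)|\le V$ for every variable. The function $x^2/2-x^3/3$ is strictly increasing on $[0,1]$, so the trajectory converges. Since $a_m\ge1$, every $K_m$ vanishes at the limit. The limit thus lies on a face of the cube all of whose vertices are solutions, and one of these vertices agrees with the assignment on $S$. This completes the proof of (ii).

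### I. Complexity in continuous and discrete time

Take $F=(y_1\vee\neg y_2)\wedge(\neg y_1\vee y_2)$ and $\Psi_1=\Psi_2=\Psi$. The hypothesis of (ii) holds whether $\Psi$ is true or false, and the spin of $y_1$ at time $N$ gives the answer. Evaluating quantified Boolean formulae is PSPACE-complete [13], so the solver decides every language in PSPACE.

For the converse we use Euler's method, as in [7]. Apply it to the variables $x$ and $\ln a_m$, with step size $\tau$ and rounding errors at most $\tau^2$. Up to time $T$, all weights and velocities are at most $2^{\mathrm{poly}}$. For small enough $\tau$, each update in (3) is a convex combination, so the resulting polygon stays in the cube.

The stored value of $\ln a_m$ differs from $\int K_m$ *along this polygon* by at most $\tau2^{\mathrm{poly}}$. The polygon is therefore itself a trajectory with noise $\tau2^{\mathrm{poly}}$. A step size with polynomially many digits makes this less than $2^{-p}$. The polygon then gives the correct answer, and it is computed in polynomial space.

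Suppose next that clause lengths are bounded and $V$ is polynomially bounded. Since $\frac d{dt}\sqrt{a_m}\le\frac12\sqrt V$, the weights are polynomially bounded too. The vector field and its Lipschitz constant then have a polynomial bound $\Lambda\ge1$ on the complex polydiscs of radius $2$ around the trajectory. Solutions starting within distance $1$ of the trajectory are analytic on a time disc of radius $1/\Lambda$.

Taylor steps of length $1/(2\Lambda)$ and order $J$ thus have error $O(2^{-J})$. Errors are amplified by at most $e^{\Lambda T}$, so polynomial order and precision suffice. This is the method of [6]. It places the language in P and completes the proof of (iii).

Finally, use the same $F$, and let $\Psi$ have $q$ quantifiers and size $O(q)$. Then $N=O(q^{12})$. By section G, level $q$ makes $2^{q-1}$ disjoint passes before time $N$. In each pass, the spin of $x_q$ moves between a value below $-0.9$ and a value above $0.9$. A piecewise linear path within $1/2$ of it must change sign in every pass, so it has at least $2^{q-1}$ pieces. This proves (iv).

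### References

1. M. Ercsey-Ravasz and Z. Toroczkai, Optimization hardness as transient chaos in an analog approach to constraint satisfaction. *Nature Physics* **7**, 966 (2011); arXiv:1208.0526.
2. M. Ercsey-Ravasz and Z. Toroczkai, The chaos within Sudoku. arXiv:1208.0370 (2012).
3. X. Yin, B. Sedighi, M. Varga, M. Ercsey-Ravasz, Z. Toroczkai and X. S. Hu, Efficient analog circuits for Boolean satisfiability. arXiv:1606.07467 (2016).
4. B. Molnár, F. Molnár, M. Varga, Z. Toroczkai and M. Ercsey-Ravasz, A continuous-time MaxSAT solver with high analog performance. *Nature Communications* **9**, 4864 (2018).
5. Y. V. Pershin and D. C. Nguyen, Accurate modeling of continuous-time SAT solvers in SPICE. arXiv:2412.14690 (2024).
6. O. Bournez, D. S. Graça and A. Pouly, Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. *J. ACM* **64** (2017); arXiv:1609.08059.
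7. K.-I. Ko, On the computational complexity of ordinary differential equations. *Information and Control* **58**, 157 (1983).
8. A. Kawamura, Lipschitz continuous ordinary differential equations are polynomial-space complete. *Computational Complexity* **19**, 305 (2010).
9. M. Blanc and O. Bournez, The complexity of computing in continuous time: space complexity is precision. arXiv:2403.02499 (2024).
10. O. Bournez, One polynomial field for every Euler step and the flow: polynomial dynamics for P and PSPACE. arXiv:2610.40025 (2026).
11. A. A. Schäffer and M. Yannakakis, Simple local search problems that are hard to solve. *SIAM J. Comput.* **20**, 56 (1991).
12. B. Monien and T. Tscheuschner, On the power of nodes of degree four in the local max-cut problem. *Proc. CIAC* (2010).
13. L. J. Stockmeyer and A. R. Meyer, Word problems requiring exponential time. *Proc. STOC* (1973).
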